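\documentclass[11pt]{article}
\usepackage[a4paper,vmargin=3cm,hmargin=3.2cm,nohead]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\mm}{mm}

\title{Beyond Boosting: Improved Approximation Guarantees for Optimal $\alpha$-Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching in a two-sided market is $\alpha$-stable if no two agents can both improve by more than a factor $1/\alpha$ by pairing up. Suppose that the two valuations of each compatible pair are within a factor $1/\mu$ of each other, and that $\mu/(1+\mu)<\alpha\le1$. Fernandez Abad, Klumper and Sch\"afer compute an $\alpha$-stable matching with a fraction $\mu/(\alpha(1+\mu))$ of the optimal social welfare. They ask how well the best \emph{$\alpha$-stable} matching can be approximated.

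We give a deterministic polynomial-time algorithm that keeps their guarantee and achieves a strictly larger ratio against the best $\alpha$-stable matching, for all such $\alpha$ and $\mu$. Up to an arbitrarily small $\varepsilon$, the ratio is $\mu/\alpha$ when $\alpha(1-\sqrt\mu)\ge\mu$, which is optimal unless $\mathrm P=\mathrm{NP}$. It is $2/(1+2\alpha)$ for symmetric valuations and $\min\{\mu,2\mu/(1+2\mu)\}$ for $\alpha=1$. Assuming the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, these two ratios are also optimal, and for all remaining parameters our ratio is at least $95\%$ of the best possible one. We also prove that the problem is APX-hard for all rational $\alpha,\mu$ with $\alpha>\mu/(1+\mu)$, which answers a second question of the same authors.
\end{abstract}

\section{Introduction}

A central planner who matches students to schools, or workers to firms, usually wants the outcome to be \emph{stable}: no two agents should prefer each other to their assigned partners \citep{GS}. When agents report numerical valuations, the planner also wants a large \emph{social welfare}, the sum of the valuations that the agents obtain. These goals conflict. One way to ease the conflict is \emph{$\alpha$-stability} \citep{ADN}, under which a pair deviates only if both agents gain more than a factor $1/\alpha$.

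Fernandez Abad, Klumper and Sch\"afer \citep{FKS} determined the worst-case cost of $\alpha$-stability in markets with ties and incomplete lists. It depends on a parameter $\mu\in(0,1]$ such that the ratio of the two valuations of any compatible pair lies in $[\mu,1/\mu]$. For $\alpha\le\mu/(1+\mu)$, a matching of maximum welfare $\OPT$ is already $\alpha$-stable. For larger $\alpha$, their main theorem states that an algorithm called $\alpha$-Boosting finds an $\alpha$-stable matching of welfare at least $f(\alpha,\mu)\cdot\OPT$, where
\[
f(\alpha,\mu)=\frac{\mu}{\alpha(1+\mu)}.
\]
In some markets no $\alpha$-stable matching does noticeably better, so the factor $f$ cannot be raised as a fraction of $\OPT$.

This tightness does not explain a loss in a market that does have a good $\alpha$-stable matching. For example, there are markets with three agents per side in which an $\alpha$-stable matching has almost optimal welfare, while $\alpha$-Boosting obtains only about a fraction $f$ of it (Proposition~\ref{prop:boost}). To measure such avoidable losses, one compares with $\OPT_\alpha$, the maximum welfare of an $\alpha$-stable matching. The approximability of $\OPT_\alpha$ is left open in \citep{FKS}, as is its NP-hardness throughout the range $\mu/(1+\mu)<\alpha<1$.

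\subsection{Our Contributions}

For $\mu/(1+\mu)<\alpha\le1$, define
\begin{align}
g(\alpha,\mu)&=\begin{cases}
\dfrac{\mu}{\alpha}, & \text{if }\alpha(1-\sqrt\mu)\ge\mu,\\[8pt]
\dfrac{2\mu-\alpha(1-\sqrt\mu)^2}{\mu+2\alpha\sqrt\mu}, & \text{otherwise,}
\end{cases}\label{eq:g}\\[4pt]
h(\alpha,\mu)&=\min\left\{\frac{\mu}{\alpha},\ \frac{2\mu}{\mu+\alpha(1+\mu)}\right\}.\label{eq:h}
\end{align}
We prove the following results. Table~\ref{tab} gives sample values.

\begin{enumerate}\itemsep6pt
\item \textit{Improved Approximation Guarantee:}
Our algorithm, \emph{$\alpha$-Pricing}, runs in time polynomial in the input size and $1/\varepsilon$. It returns an $\alpha$-stable matching of welfare at least
\[
\max\{f\cdot\OPT,\ (g-\varepsilon)\cdot\OPT_\alpha\}.
\]
For $\alpha=1$, the factor $g$ can be replaced by $h$ (Theorem~\ref{thm:main}). Since $g>f$ throughout the range, this strengthens the main theorem of \citep{FKS}. The algorithm uses a linear programming solution to put a price on each agent's demands, and then runs the Gale--Shapley algorithm on contracts that must cover these prices.

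\item \textit{Hardness of Approximation:}
For all fixed rational parameters in the range, the problem is APX-hard. It is NP-hard to exceed the ratio $\mu/\alpha$ by a constant. Under the Small Set Expansion Hypothesis (SSEH), the same holds for $h$ (Theorem~\ref{thm:hard}).

\item \textit{Approximation Thresholds:}
Assuming $\mathrm P\neq\mathrm{NP}$, the threshold is exactly $\mu/\alpha$ if $\alpha(1-\sqrt\mu)\ge\mu$, or if $\alpha=1$ and $\mu\le1/2$. Assuming SSEH as well, it is exactly $h$ whenever $\mu=1$ or $\alpha=1$. For the remaining parameters we do not determine the threshold, but we place it between $0.95\,h$ and $h$ under the same assumptions (Corollary~\ref{cor}).
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{ccccl}
\toprule
$(\alpha,\mu)$ & $\alpha$-Boosting & $\alpha$-Pricing & Upper bound & Assumption\\
\midrule
$(1,1)$ & $1/2$ & $2/3$ & $2/3$ & SSEH, $\mathrm P\ne\mathrm{NP}$\\
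$(3/4,1)$ & $2/3$ & $4/5$ & $4/5$ & SSEH, $\mathrm P\ne\mathrm{NP}$\\
$(1,1/2)$ & $1/3$ & $1/2$ & $1/2$ & $\mathrm P\ne\mathrm{NP}$\\
$(1/2,1/4)$ & $2/5$ & $1/2$ & $1/2$ & $\mathrm P\ne\mathrm{NP}$\\
$(1/2,1/3)$ & $1/2$ & $\approx0.634$ & $2/3$ & $\mathrm P\ne\mathrm{NP}$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios against $\OPT_\alpha$, with terms $\pm\varepsilon$ omitted.}
\label{tab}
\end{table}

\subsection{Related Work}

Anshelevich, Das and Naamad \citep{ADN} introduced $\alpha$-stability and obtained the factor $f(\alpha,1)$ for symmetric valuations. The closest work to ours is \citep{FKS}, whose model and stability constraints we use. That paper proves NP-hardness for $\alpha\in(1-1/n,1)$, where $n$ is the number of agents per side. For $\alpha=1$ and \emph{strict} preferences, linear programming finds an optimal stable matching \citep{VV,Rothblum}. With ties, the problem is NP-hard \citep{MIIMM}. Welfare maximization over stable fractional matchings is studied in \citep{CFKV}.

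For $\alpha=\mu=1$, our problem is the bipartite case of the maximum weight greedy matching problem of Deligkas, Mertzios and Spirakis \citep{DMS}. They prove hardness results, note the general ratio $1/2$, and obtain $2/3$ on two special graph classes. Theorem~\ref{thm:main} gives $2/3-\varepsilon$ on all bipartite graphs.

More is known when the objective is the \emph{size} of a stable matching. The ratio $2/3$ is achievable with ties \citep{McDermid,Kiraly}, and also when blocking requires a minimum improvement \citep{CKY,Csaji}. It is optimal under SSEH by a result of Dudycz, Manurangsi and Marcinkowski \citep{DMM}, on which our SSEH-based bound relies. Reducing from minimum maximal matching, as we do, is a standard route to hardness in this area \citep{MIIMM,DMM}.

Our algorithm draws on three known ideas. Running Gale--Shapley on parallel copies of the edges is the edge duplication technique of \citep{Yokoi,CKY,Csaji}. Splitting the value of a pair into shares comes from the assignment game \citep{SS} and its discrete salary adjustment process \citep{CK}. Using a linear programming solution to steer proposals appears in work on one-sided ties \citep{IMY}. What we add are the price functions, the way contracts couple shares to stability, and the resulting welfare analysis.

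\section{Preliminaries}

\paragraph{Stable Matching with Cardinal Preferences.}
An instance is a bipartite graph with sides $L$ and $R$ of size $n$ and a non-empty set $E$ of compatible pairs. Sides of unequal size are padded with isolated agents. An edge $e=(i,j)$ carries positive rational valuations $v_{ij}$ of $i\in L$ and $w_{ji}$ of $j\in R$. Ties are allowed. To treat both sides alike, we write
\[
a_i(e)=v_{ij},\qquad a_j(e)=w_{ji},\qquad W_e=v_{ij}+w_{ji}.
\]
Let $E_u$ be the set of edges at agent $u$. For a matching $M$, let $a_u(M)$ be the valuation of $u$ for its edge in $M$. If there is no such edge, $u$ is \emph{lonely} and $a_u(M)=0$.

\begin{definition}[$\alpha$-Stability]
Let $\alpha\in(0,1]$. An edge $e$ is \emph{$\alpha$-blocking} for $M$ if $a_u(M)<\alpha a_u(e)$ for both $u\in e$. A matching without $\alpha$-blocking edges is \emph{$\alpha$-stable}.
\end{definition}

\paragraph{Benchmarks.}
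The social welfare of $M$ is $SW(M)=\sum_{e\in M}W_e$. Its maximum over all matchings is $\OPT$, and its maximum over $\alpha$-stable matchings is $\OPT_\alpha$. Stable matchings exist and are non-empty, so $\OPT_\alpha>0$. In this paper, a \emph{$\rho$-approximation} is an $\alpha$-stable matching $M$ with $SW(M)\ge\rho\cdot\OPT_\alpha$.

\paragraph{$\mu$-Bounded Valuations.}
Valuations are \emph{$\mu$-bounded}, for $\mu\in(0,1]$, if $v_{ij}/w_{ji}\in[\mu,1/\mu]$ on every edge. With $\Lambda=1+1/\mu$, this gives
\begin{equation}\label{eq:mu}
(1+\mu)\,a_u(e)\le W_e\le\Lambda\,a_u(e)\qquad\forall e\in E,\ u\in e.
\end{equation}
From now on, $\alpha$ and $\mu$ are rational, valuations are $\mu$-bounded, and $\mu/(1+\mu)<\alpha\le1$. In particular, $\alpha\Lambda=1/f(\alpha,\mu)>1$.

\paragraph{$\alpha$-Boosting.}
This algorithm computes a matching of maximum welfare and returns it if it is $\alpha$-stable. Otherwise it multiplies the valuations on that matching by $1/\alpha$ and runs Gale--Shapley with arbitrary tie-breaking. By \citep[Theorem~1]{FKS}, it takes polynomial time and returns an $\alpha$-stable matching of welfare at least $f(\alpha,\mu)\cdot\OPT$.

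\section{Stability--Approximability Tradeoff}

We first show that changing the benchmark to $\OPT_\alpha$ does not by itself improve the ratio of $\alpha$-Boosting. We then compare the functions $f$, $g$ and $h$.

\begin{proposition}\label{prop:boost}
For every $\varepsilon>0$, there is an instance with $n=3$ and $\OPT_\alpha\ge(1-\varepsilon)\OPT$ on which $\alpha$-Boosting can return a matching of welfare less than $(f(\alpha,\mu)+\varepsilon)\OPT_\alpha$.
\end{proposition}

\begin{proof}
Choose $\beta\in(1/\Lambda,\alpha)$ so that $\eta=(\alpha-\beta)\Lambda\le1$. Take the following edges and valuations $(v_{ij},w_{ji})$:
\[
\begin{array}{ccccc}
(i_1,j_1)&(i_1,j_2)&(i_2,j_1)&(i_1,j_3)&(i_3,j_3)\\\hline
(1,1)&(\beta,\beta/\mu)&(\beta/\mu,\beta)&(\alpha,\alpha/\mu)&(\eta,\eta)
\end{array}
\]
The unique optimal matching is $\{(i_1,j_2),(i_2,j_1),(i_3,j_3)\}$, with welfare $2\beta\Lambda+2\eta=2\alpha\Lambda$. It is $\alpha$-blocked by $(i_1,j_1)$. After boosting, $i_1$ and $j_1$ still rank each other first; if $\alpha=1$, we break the tie of $i_1$ in favor of $j_1$. The output therefore has welfare $2+2\eta$. The matching $\{(i_1,j_3),(i_2,j_1)\}$ is $\alpha$-stable and has welfare $(\alpha+\beta)\Lambda$. Letting $\beta$ tend to $\alpha$ proves the claim.
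\end{proof}

\begin{proposition}\label{prop:compare}
We have $f<g<1$ and $g>0.95\,h$. If $\alpha(1-\sqrt\mu)\ge\mu$ or $\mu=1$, then $g=h$.
\end{proposition}

\begin{proof}
Suppose that $\alpha(1-\sqrt\mu)\ge\mu$. Then $\alpha(1-\mu)\ge\mu$, that is, $2\alpha\ge\mu+\alpha(1+\mu)$. Hence $h=\mu/\alpha=g\in(f,1)$.

Otherwise, $\alpha(1-\sqrt\mu)^2<\mu$, and \eqref{eq:g} can be rewritten as
\begin{equation}\label{eq:r}
\frac1g-1=\frac{\alpha(1+\mu)-\mu}{2\mu-\alpha(1-\sqrt\mu)^2}.
\end{equation}
The numerator is positive and the denominator exceeds $\mu$. Since $1/f-1$ is the same numerator divided by $\mu$, we get $f<g<1$. For $\mu=1$, both $g$ and $h$ equal $2/(1+2\alpha)$.

It remains to bound $h/g$ in the second case of \eqref{eq:g} when $q=\sqrt\mu<1$. The number $b=\alpha/\mu$ lies between $b_-=1/(1+q^2)$ and $b_+=1/(1-q)$, and
\[
\frac1g=G(b):=\frac{1+2bq}{2-b(1-q)^2},\qquad
\frac1h=H(b):=\max\Big\{b,\ \frac{1+b(1+q^2)}2\Big\}.
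\]
On $[b_-,b_+]$, the function $G$ is convex, and $H$ is affine on each side of $b_0=1/(1-q^2)$. Substitution gives $G(b_\pm)=H(b_\pm)$ and
\[
\frac{G(b_0)}{H(b_0)}=1+\frac{q^2(1-q)}{1+3q}\le1+\frac{2-\sqrt3}{3\sqrt3}<\frac{20}{19}.
\]
Here the derivative in $q$ has the sign of $2q-6q^3$, so the maximum is at $q=1/\sqrt3$. Thus $G-\frac{20}{19}H$ is negative at $b_-$, $b_0$ and $b_+$. By convexity, it is negative on both intervals between them.
\end{proof}

\section{Computing Approximately Optimal $\alpha$-Stable Matchings}

In our algorithm, each agent $u$ ends up with a \emph{level} $y_u$, which is a lower bound on its valuation, and with a \emph{share} of the welfare of its edge. High levels certify stability, but they rule out all edges that $u$ values below $y_u$. We estimate the welfare lost in this way by a linear program, and allow a level only together with a share that compensates for the loss. Shares are internal to the algorithm; the output is an ordinary matching without payments.

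\paragraph{Linear Programming Relaxation.}
We use the relaxation of an integer program from \citep{FKS}. It maximizes $\sum_{e\in E}W_ex_e$ over all $x\ge0$ such that
\begin{align}
\sum_{e\in E_u}x_e&\le1&&\forall u\in L\cup R,\label{eq:deg}\\
\sum_{u\in e}\ \sum_{e'\in E_u:\,a_u(e')\ge\alpha a_u(e)}x_{e'}&\ge1&&\forall e\in E.\label{eq:stab}
\end{align}
The incidence vector of every $\alpha$-stable matching is feasible, so the optimal value $\LP$ is at least $\OPT_\alpha$. Fix an optimal solution $x$ and let
\[
s_u(y)=\sum_{e\in E_u:\,a_u(e)<y}x_e
\]
be the mass that level $y$ rules out at $u$. This is a non-decreasing function with values in $[0,1]$. By \eqref{eq:deg} and \eqref{eq:stab},
\begin{equation}\label{eq:st}
s_i(\alpha a_i(e))+s_j(\alpha a_j(e))\le1\qquad\forall e=(i,j)\in E.
\end{equation}

\paragraph{Prices.}
Let $\varepsilon\in(0,1)$. The levels available to $u$ are $Y_u=\{0\}\cup\{\alpha a_u(e):e\in E_u\}$. Put $r^*=1/g(\alpha,\mu)-1>0$ and choose a rational $r\in[r^*,r^*+\varepsilon/2]$ of polynomial bit length. The \emph{price} of level $y\in Y_u$ is
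\begin{equation}\label{eq:price}
\psi_u(y)=\begin{cases}
\Lambda y\cdot\dfrac{s_u(y)}{r+s_u(y)},&\text{if }\alpha<1,\\[8pt]
(1+\mu)\,y,&\text{if }\alpha=1\text{ and }s_u(y)>1/2,\\
0,&\text{if }\alpha=1\text{ and }s_u(y)\le1/2.
\end{cases}
\end{equation}

\paragraph{$\alpha$-Pricing Algorithm.}
Let $K=\lceil4n/\varepsilon\rceil$, $\delta=\LP/K$ and $Z=\{0,\delta,\dots,(K+1)\delta\}$. Let $\pi_u(y)$ be the largest element of $Z$ that is at most $\psi_u(y)$. A \emph{state} of $u$ is a pair $(y,z)\in Y_u\times Z$, consisting of a level and a share, with $z\ge\pi_u(y)$. A \emph{contract} on $e=(i,j)$ consists of a state $(y,z)$ of $i$ and a state $(y',z')$ of $j$ such that
\[
y\le a_i(e),\qquad y'\le a_j(e),\qquad z+z'\le W_e.
\]
Every agent ranks its contracts lexicographically by its own state: a higher level is better, and at equal levels a higher share is better. Remaining ties are broken arbitrarily, and any contract is better than none.

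The contracts are the edges of a bipartite multigraph. Run Gale--Shapley on it: the agents in $L$ offer contracts in order of preference, and each agent in $R$ holds its best offer. Let $M\subseteq E$ be the matching that underlies the selected contracts. Return $M$ or the output of $\alpha$-Boosting, whichever has the larger welfare.
\medskip

There are at most $|E|(n+1)^2(K+2)^2$ contracts, and each is offered at most once. The running time is therefore polynomial in the input size and $1/\varepsilon$.

\begin{theorem}\label{thm:main}
Let $\alpha,\mu\in(0,1]$ be rational with $\alpha>\mu/(1+\mu)$, and let $\varepsilon\in(0,1)$. On every instance with $\mu$-bounded valuations, $\alpha$-Pricing returns an $\alpha$-stable matching of welfare at least
\[
\max\big\{f(\alpha,\mu)\cdot\OPT,\ (g(\alpha,\mu)-\varepsilon)\cdot\OPT_\alpha\big\}.
\]
For $\alpha=1$, this also holds with $g(1,\mu)$ replaced by $h(1,\mu)=\min\{\mu,\frac{2\mu}{1+2\mu}\}$.
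\end{theorem}

The proof uses three lemmas. The first says that every edge can pay for the two levels that would keep it from blocking.

\begin{lemma}\label{lem:afford}
Every edge $e=(i,j)$ satisfies $\psi_i(\alpha a_i(e))+\psi_j(\alpha a_j(e))\le W_e$.
\end{lemma}

\begin{proof}
Let $s=s_i(\alpha a_i(e))$ and $t=s_j(\alpha a_j(e))$, so that $s+t\le1$ by \eqref{eq:st}. If $\alpha=1$, at most one of the two prices is non-zero, and that price is at most $W_e$ by \eqref{eq:mu}.

Let $\alpha<1$. Prices do not increase with $r$, so it suffices to treat $r=r^*$. The function $\phi(\sigma)=\sigma/(r+\sigma)$ is increasing and concave on $[0,1]$. By symmetry, assume that $s\ge t$. By \eqref{eq:mu}, $\lambda=a_i(e)/W_e$ is at most $1/(1+\mu)$. The sum of the two prices, divided by $W_e$, is therefore
\[
\alpha\Lambda\big(\lambda\phi(s)+(1-\lambda)\phi(t)\big)
\le\alpha\Lambda\,\frac{\phi(s)+\mu\phi(t)}{1+\mu}
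\le\frac\alpha\mu\big(\phi(s)+\mu\phi(1-s)\big).
\]
It remains to show that $Q(s):=\phi(s)+\mu\phi(1-s)\le\mu/\alpha$ on $[0,1]$. We follow the two cases of \eqref{eq:g}.
\begin{enumerate}
\item If $\alpha(1-\sqrt\mu)\ge\mu$, then $r/(1+r)=1-\mu/\alpha\ge\sqrt\mu$. Hence $Q'(1)=r/(1+r)^2-\mu/r\ge0$. As $Q$ is concave, its maximum is $Q(1)=1/(1+r)=\mu/\alpha$.
\item Otherwise, \eqref{eq:r} gives
\[
\frac r{2r+1}=\frac{\alpha(1+\mu)-\mu}{\alpha(1+\sqrt\mu)^2}.
\]
By the Cauchy--Schwarz inequality,
\[
Q(s)=1+\mu-r\Big(\frac1{r+s}+\frac\mu{r+1-s}\Big)
\le1+\mu-\frac{r(1+\sqrt\mu)^2}{2r+1}=\frac\mu\alpha.\qedhere
\]
\end{enumerate}
\end{proof}

Let $(y_u,z_u)$ be the state of $u$ in its selected contract. A lonely agent is assigned $(0,0)$, which is a state because $\psi_u(0)=0$. Put $p_u=z_u+\delta$.

\begin{lemma}\label{lem:round}
The matching $M$ is $\alpha$-stable, and the following hold.
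\begin{enumerate}[label={$(\mathrm{\alph*})$}]
\item Every agent $u$ has $y_u\le a_u(M)$ and $p_u\ge\psi_u(y_u)$.
\item Every $e=(i,j)\in M$ has $p_i+p_j\le W_e+2\delta$, and every lonely agent has $p_u=\delta$.
\item Every $e=(i,j)\in E$ with $a_i(e)\ge y_i$ and $a_j(e)\ge y_j$ has $p_i+p_j\ge W_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) and the inequality $y_u\le a_u(M)$ follow from the definition of a contract. The outcome of Gale--Shapley is stable in the multigraph, so
\begin{center}
$(*)$\quad no contract gives both of its agents a lexicographically larger state.
\end{center}

Consider any edge $e$. By Lemma~\ref{lem:afford}, the states $(\alpha a_u(e),\pi_u(\alpha a_u(e)))$ for $u\in e$ form a contract on $e$. By $(*)$, some $u\in e$ has $y_u\ge\alpha a_u(e)$, and hence $a_u(M)\ge\alpha a_u(e)$. Thus $M$ is $\alpha$-stable.

Consequently, $z_u\le SW(M)\le\LP=K\delta$ for every $u$. So $p_u\in Z$, and $(y_u,p_u)$ is a state of $u$. As $p_u$ is an element of $Z$ larger than $\pi_u(y_u)$, it exceeds $\psi_u(y_u)$. This proves (a). If (c) failed for $e=(i,j)$, the states $(y_i,p_i)$ and $(y_j,p_j)$ would form a contract on $e$, contradicting $(*)$.
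\end{proof}

For every agent $u$, write $\sigma_u=s_u(y_u)$ and
\[
C_u=\sigma_u\Lambda y_u+(1-\sigma_u)\,p_u.
\]

\begin{lemma}\label{lem:charge}
We have $\LP\le\sum_{u\in L\cup R}C_u$.
\end{lemma}

\begin{proof}
For $e\in E_u$, let $c_u(e)=\Lambda y_u$ if $a_u(e)<y_u$, and let $c_u(e)=p_u$ otherwise. Every edge $e=(i,j)$ satisfies $W_e\le c_i(e)+c_j(e)$. This follows from \eqref{eq:mu} if $a_u(e)<y_u$ for some $u\in e$, and from Lemma~\ref{lem:round}(c) otherwise. Hence
\[
\LP\le\sum_u\sum_{e\in E_u}x_e\,c_u(e).
\]
The edges at $u$ with $a_u(e)<y_u$ have total $x$-value $\sigma_u$. By \eqref{eq:deg}, the other edges at $u$ have total $x$-value at most $1-\sigma_u$. The inner sum is therefore at most $C_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both candidate matchings are $\alpha$-stable, and $\alpha$-Boosting provides the bound $f\cdot\OPT$. We bound $SW(M)$ in terms of $\LP\ge\OPT_\alpha$, using that $2n\delta\le\frac\varepsilon2\LP$.

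\smallskip\noindent\textit{Case $\alpha<1$.}
By \eqref{eq:price} and Lemma~\ref{lem:round}(a),
\[
C_u=(r+\sigma_u)\,\psi_u(y_u)+(1-\sigma_u)\,p_u\le(1+r)\,p_u.
\]
Lemmas~\ref{lem:charge} and~\ref{lem:round}(b) now give $\LP\le(1+r)(SW(M)+2n\delta)$. Since $1/(1+r)\ge g-\varepsilon/2$, we obtain $SW(M)\ge(g-\varepsilon)\LP$.

\smallskip\noindent\textit{Case $\alpha=1$.}
Let $\kappa=1/h(1,\mu)=\max\{1/\mu,\ 1+1/(2\mu)\}$. Fix $e=(i,j)\in M$ and put $W'=W_e+2\delta$. We claim that $C_i+C_j\le\kappa W'$.

Write $s=\sigma_i$ and $t=\sigma_j$, and assume by symmetry that $s\ge t$. As $y_i\le a_i(e)$, $y_j\le a_j(e)$ and $\alpha=1$, inequality \eqref{eq:st} gives $s+t\le1$. Also, $(1+\mu)y_i\le W'$ by \eqref{eq:mu}. Since $y_i+y_j\le W'$ and $p_i+p_j\le W'$,
\begin{align*}
C_i+C_j&=t\Lambda(y_i+y_j)+(1-t)(p_i+p_j)+(s-t)(\Lambda y_i-p_i)\\
&\le(1+t/\mu)\,W'+(s-t)(\Lambda y_i-p_i).
\end{align*}
If $s\le1/2$, we use $\Lambda y_i-p_i\le W'/\mu$ and get $C_i+C_j\le(1+s/\mu)W'\le\kappa W'$. If $s>1/2$, then $p_i\ge\psi_i(y_i)=(1+\mu)y_i$, so $\Lambda y_i-p_i\le(1/\mu-1)W'$. With $0\le s-t\le1-2t$, this yields
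\[
\frac{C_i+C_j}{W'}\le1+\frac t\mu+(1-2t)\Big(\frac1\mu-1\Big)
=(1-2t)\,\frac1\mu+2t\Big(1+\frac1{2\mu}\Big)\le\kappa.
\]
This proves the claim. A lonely agent has $C_u=\delta\le\kappa\delta$. Lemma~\ref{lem:charge} thus gives $\LP\le\kappa(SW(M)+2n\delta)$, and so $SW(M)\ge(h(1,\mu)-\varepsilon)\LP$.

Finally, we check that $h(1,\mu)\ge g(1,\mu)$. In the first case of \eqref{eq:g}, equality holds by Proposition~\ref{prop:compare}. In the second case, \eqref{eq:r} gives $1/g\ge1+1/(2\mu)$. Moreover, with $q=\sqrt\mu$, we have $\mu-g=(q^2+q-1)^2/(q^2+2q)\ge0$.
\end{proof}

\section{Hardness of Approximating Optimal $\alpha$-Stable Matchings}

We now bound the ratio that any polynomial-time algorithm can achieve. The instances in this section contain ties, so the results for $\alpha=1$ are consistent with \citep{VV,Rothblum}.

\paragraph{Minimum Maximal Matching.}
Let $\mm(H)$ be the minimum size of a maximal matching in a graph $H$, and let $\tau(G)$ be the minimum size of a vertex cover of a graph $G$. We use two published results.
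\begin{enumerate}[label=(H\arabic*)]
\item\label{h:vc} For some constant $\gamma>0$, it is NP-hard to find a vertex cover of size at most $(1+\gamma)\tau(G)$ in graphs $G$ of maximum degree three \citep{AK}.
\item\label{h:sse} Assume SSEH \citep{RS}, and fix $\eta\in(0,1/4)$. Given a bipartite graph $H$ with $\ell$ vertices on each side, it is NP-hard to distinguish $\mm(H)\le(\frac12+\eta)\ell$ from $\mm(H)\ge(1-\eta)\ell$ (\citep{DMM}; see also \citep[Section~3.3]{CG}).
\end{enumerate}
SSEH enters only through \ref{h:sse}. Computing $\mm(H)$ in bipartite graphs is known to be NP-hard \citep{YG}. We include a short reduction because we need its quantitative form.

\begin{proposition}\label{prop:vc}
Given a graph $G$ with vertex set $V$ and $m$ edges, one can construct in polynomial time a bipartite graph $H$ on $|V|+4m$ vertices with $\mm(H)=m+\tau(G)$. Any maximal matching of size $k$ in $H$ yields a vertex cover of size $k-m$ in $G$.
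\end{proposition}

\begin{proof}
Start with the vertices $V$. For each edge $e=\{u,v\}$ of $G$, add a path $u,b_{e,u},c_e,b_{e,v},v$ and attach a new leaf to $c_e$. The resulting graph $H$ is bipartite, and one side consists of $V$ and the vertices $c_e$.

A maximal matching of size $k$ covers every $c_e$, because of the leaf. It therefore covers a set $S\subseteq V$ of size $k-m$. For $e=\{u,v\}$, at least one of $b_{e,u}$ and $b_{e,v}$ is not matched to $c_e$, say $b_{e,u}$. Its only other neighbor is $u$, so $u\in S$ by maximality. Thus $S$ is a vertex cover.

Conversely, let $S$ be a minimum vertex cover. Each $v\in S$ lies on an edge $e$ whose other endpoint is outside $S$; match $v$ to $b_{e,v}$ for one such edge. Match each $c_e$ to $b_{e,u}$, where $u$ is the endpoint of $e$ outside $S$ if there is one, and either endpoint otherwise. This is a matching of size $m+|S|$. It is maximal, since it covers $S$, all $c_e$, and all neighbors in $H$ of $V\setminus S$.
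\end{proof}

\begin{proposition}\label{prop:pendant}
Fix a rational $B\in(1,\alpha\Lambda)$. Given a bipartite graph $H$ on $N$ vertices, one can construct in polynomial time an instance with $\mu$-bounded valuations and
\[
\OPT_\alpha=BN-2(B-1)\mm(H).
\]
Every $\alpha$-stable matching $M$ contains a maximal matching of $H$, whose size $k$ satisfies $SW(M)\le BN-2(B-1)k$.
\end{proposition}

\begin{proof}
Let $\beta=B/\Lambda<\alpha$. Give each edge of $H$ the valuations $(1,1)$. Attach a new leaf $u'$ to each vertex $u$ of $H$. Agent $u$ values this edge at $\beta$ and $u'$ values it at $\beta/\mu$, so its welfare is $B$.

Let $M$ be $\alpha$-stable. A vertex of $H$ that is not matched within $H$ has valuation at most $\beta<\alpha$. An edge of $H$ between two such vertices would be $\alpha$-blocking, so $M\cap E(H)$ is maximal in $H$. If its size is $k$, then $SW(M)\le2k+B(N-2k)$.

Conversely, take a maximal matching of size $k$ in $H$ and match each uncovered vertex to its leaf. Every edge of $H$ has an endpoint with valuation $1$, and every vertex of $H$ has valuation at least $\beta$. This matching is therefore $\alpha$-stable, and its welfare is $2k+B(N-2k)$.
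\end{proof}

\begin{theorem}\label{thm:hard}
Fix rational $\alpha,\mu\in(0,1]$ with $\alpha>\mu/(1+\mu)$. For instances with $\mu$-bounded valuations, it is NP-hard to compute a $\rho$-approximation
\begin{enumerate}[label={$(\mathrm{\alph*})$}]
\item for some constant $\rho<1$ that depends on $\alpha$ and $\mu$;
\item for every constant $\rho$ with $\mu/\alpha<\rho\le1$;
\item assuming SSEH, for every constant $\rho$ with $\frac{2\mu}{\mu+\alpha(1+\mu)}<\rho\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $G$ have maximum degree three and no isolated vertices. Then $m\le3\tau(G)$ and $|V|\le4\tau(G)$. Apply Proposition~\ref{prop:vc}, and then Proposition~\ref{prop:pendant} with any fixed $B$. We have $N\le16\tau(G)$ and $\OPT_\alpha\le BN$. A $\rho$-approximation therefore contains a maximal matching of $H$ whose size $k$ satisfies
\[
k-\mm(H)\le\frac{(1-\rho)BN}{2(B-1)}\le\frac{8B(1-\rho)}{B-1}\,\tau(G).
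\]
This yields a vertex cover of size $k-m=\tau(G)+k-\mm(H)$. For $\rho$ close enough to $1$, the size is at most $(1+\gamma)\tau(G)$, and \ref{h:vc} applies.

\smallskip
(b) We reduce from deciding whether $\mm(H)\le k$ for a bipartite graph $H$, which is NP-hard by Proposition~\ref{prop:vc}. We attach to $H$ a long path that must lose all of its valuable edges when the answer is no.

Let $A$ be the left side of $H$. We may assume that $k<|A|$. Choose a rational $\beta\in(\mu,\alpha)$ with $\mu/\beta<\rho$, and an integer $T=O(|A|)$ with $\mu/\beta+2|A|/T<\rho$. Add agents $c_1,\dots,c_T$ on the left. On the right, add agents $d_1,\dots,d_T$ and a set $J$ of $|A|-k$ agents. The edges and their $\mu$-bounded valuations are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Edges & Left valuation & Right valuation\\
\midrule
$E(H)$ & $1$ & $1$\\
$A\times J$ & $\beta$ & $\beta$\\
$\{c_1\}\times J$ & $1$ & $\mu$\\
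$(c_t,d_t)$ for $1\le t\le T$ & $\beta$ & $\beta/\mu$\\
$(c_{t+1},d_t)$ for $1\le t<T$ & $1$ & $\mu$\\
\bottomrule
\end{tabular}
\end{center}

Suppose that $\mm(H)\le k$. Take a maximal matching of $H$ of size at most $k$, match all of $J$ to uncovered agents of $A$, and add all edges $(c_t,d_t)$. Every edge of $H$ has an endpoint with valuation $1$. Every other edge has its right endpoint in $J\cup\{d_1,\dots,d_T\}$, and each of these agents obtains its highest valuation. The matching is thus $\alpha$-stable, and $\OPT_\alpha\ge T\beta\Lambda$.

Suppose that $\mm(H)>k$, and let $M$ be $\alpha$-stable. As in Proposition~\ref{prop:pendant}, $M\cap E(H)$ is maximal in $H$, so it covers more than $k$ agents of $A$. Hence some $j\in J$ has no partner in $A$. We show by induction that $(c_t,d_t)\notin M$ for all $t$. If $(c_1,d_1)\in M$, then $j$ is lonely, and $(c_1,j)$ is $\alpha$-blocking because $\beta<\alpha$. If $(c_t,d_t)\notin M$ and $(c_{t+1},d_{t+1})\in M$, then $d_t$ is lonely, and $(c_{t+1},d_t)$ is $\alpha$-blocking. Summing the welfare of the edges of $M$ over their left endpoints now gives $SW(M)\le2|A|+T(1+\mu)$. Since $\beta\Lambda>1$,
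\[
\frac{\OPT_\alpha}{T\beta\Lambda}\le\frac{2|A|}T+\frac\mu\beta<\rho.
\]
A $\rho$-approximation therefore has welfare at least $\rho T\beta\Lambda$ if and only if $\mm(H)\le k$.

\smallskip
(c) Apply Proposition~\ref{prop:pendant} to the graphs in \ref{h:sse}, where $N=2\ell$. In the two cases we obtain, respectively,
\[
\OPT_\alpha\ge N\Big(\frac{B+1}2-\eta(B-1)\Big)
\qquad\text{and}\qquad
\OPT_\alpha\le N\big(1+\eta(B-1)\big).
\]
As $\eta\to0$ and $B\to\alpha\Lambda$, the ratio of the second bound to the first tends to
\[
\frac2{1+\alpha\Lambda}=\frac{2\mu}{\mu+\alpha(1+\mu)}<\rho.
\]
For suitable constants $\eta$ and $B$, a $\rho$-approximation thus distinguishes the two cases.
\end{proof}

Let $\rho^*(\alpha,\mu)$ be the supremum of the approximation ratios that deterministic polynomial-time algorithms achieve for $\mu$-bounded valuations.

\begin{corollary}\label{cor}
Let $\alpha,\mu\in(0,1]$ be rational with $\alpha>\mu/(1+\mu)$, and assume $\mathrm P\ne\mathrm{NP}$.
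\begin{enumerate}[label={$(\mathrm{\alph*})$}]
\item If $\alpha(1-\sqrt\mu)\ge\mu$, or if $\alpha=1$ and $\mu\le1/2$, then $\rho^*(\alpha,\mu)=\mu/\alpha$.
\item Under SSEH, $0.95\,h(\alpha,\mu)<g(\alpha,\mu)\le\rho^*(\alpha,\mu)\le h(\alpha,\mu)$, and
\[
\rho^*(\alpha,1)=\frac2{1+2\alpha},\qquad
\rho^*(1,\mu)=\min\Big\{\mu,\ \frac{2\mu}{1+2\mu}\Big\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:compare}, together with $h(1,\mu)=\mu$ for $\mu\le1/2$. The upper bounds are parts (b) and (c) of Theorem~\ref{thm:hard}.
\end{proof}

\section{Conclusion and Future Work}

The factor $\mu/(\alpha(1+\mu))$ is the worst-case cost of $\alpha$-stability, but the best $\alpha$-stable matching can be approximated strictly better whenever that factor is below one. Together with \citep{FKS}, our results also settle the complexity of exact optimization for fixed rational parameters: it takes polynomial time for $\alpha\le\mu/(1+\mu)$, and the problem is APX-hard otherwise.

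The exact approximation threshold remains open when $\mu<1$ and $\mu/(1+\mu)<\alpha<\min\{1,\mu/(1-\sqrt\mu)\}$. Our sharper analysis for $\alpha=1$ does not extend to this range. It uses $\sigma_i+\sigma_j\le1$ on matched edges $e=(i,j)$, which can fail once a level exceeds $\alpha a_u(e)$. It would also be useful to obtain the same ratios without solving a linear program.

\end{document}
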